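\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Off-the-Grid Samples, One Level at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\'opez and Y\i lmaz showed that a function in the Wiener algebra with an $s$-sparse discretization of length $N$ can be recovered, up to its bandlimited approximation error, from $\mathcal{O}(s\operatorname{polylog}N)$ randomly perturbed samples. Their proof imports a restricted isometry theorem. We give a short, self-contained proof that uses nothing deeper than Hoeffding's inequality.

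We count the measurements that exceed a given level, compare this count with its expectation, and integrate over the level. Different levels never interact, so there is no chaining, symmetrization or multiscale decomposition of the signal. The theorem is obtained in its general form, uniformly over signals and noise, with the original error constants and the original range of the square-root LASSO parameter. It also needs fewer samples: one logarithm and a condition number drop out.
\end{abstract}

\section{Introduction}
\label{intro}

Classical sampling theory ties the number of equispaced samples to the bandwidth one wishes to resolve \cite{shannon}. Below that rate, distinct frequencies agree on the grid and cannot be told apart. It has long been observed that random sampling positions relieve this aliasing \cite{shapiro,cook}.

L\'opez and Y\i lmaz \cite{LY} turned the observation into a recovery guarantee. They perturb each point of an equispaced grid of size $m$ independently, model the resulting samples by trigonometric interpolation from a grid of size $N$, and decode with the square-root LASSO. If the signal on the second grid is close to $s$-sparse in a suitable basis, then $m=\mathcal{O}(s\log^4N)$ samples suffice. Their proof computes the second moments of the measurements and then applies two theorems from \cite{AH}. One supplies a restricted isometry property (RIP), and the other converts it into an error bound. Nearly all of the difficulty lies in the first.

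This paper proves the guarantee from first principles. The task is to show that a random matrix $\cA$ with bounded entries and independent rows does not shrink any compressible vector $v$ too much. We start from the identity
\begin{equation}
\label{cake}
\|\cA v\|_2^2=\int_0^\infty \#\{k:|(\cA v)_k|>\tau\}\;2\tau\dd\tau .
\end{equation}
To estimate the integrand at one level $\tau$, it is enough to know $\cA v$ to within a small fraction of $\tau$. A random average of about $\tau^{-2}$ coordinate vectors achieves this, and there are few such averages. Up to logarithms, making the estimate uniform in $v$ therefore costs $\tau^{-2}$, whose integral against $2\tau\dd\tau$ is only logarithmic. Random averages of these sizes already appear in the RIP proof of Haviv and Regev \cite{HR}, where the approximations at all scales are assembled into a decomposition of the measurements. With \eqref{cake}, nothing has to be assembled.

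Section \ref{model} sets up the problem. Section \ref{result} states the result for orthonormal bases. Section \ref{discussion} compares the argument with earlier ones and gives the sources of its ingredients, and Section \ref{conclusion} concludes. Section \ref{proofs} contains all proofs, together with Theorem \ref{general}, which implies the main theorem of \cite{LY} in its most general form.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\be(x)=e^{2\pi ix}$. The standard basis vectors are $e_\ell$, the number of nonzero entries of $v$ is $\|v\|_0$, and $v_T$ is the restriction of $v$ to an index set $T$. Logarithms are natural, and $C,C_0,C_1,C_2$ are absolute constants. The symbol $\E$ averages over the measurements, while $\E_z$ and $\PP_z$ refer only to an auxiliary random vector $z$.

\section{Assumptions and Methodology}
\label{model}

The setting is that of \cite{LY}, with no additional assumptions.

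\subsection{Signal Model}

The signal is a $1$-periodic function in the Wiener algebra,
\[
\bff(x)=\sum_{\ell\in\mathbb{Z}}c_\ell\,\be(\ell x),\qquad \sum_{\ell\in\mathbb{Z}}|c_\ell|<\infty .
\]
Fix an odd integer $N=2\tilde N+1$. The discretization $f\in\C^N$ has entries $f_p=\bff(t_p)$, where $t_p=\frac{p-1}{N}-\frac12$. We suppose that $f=\Psi g$, where $\Psi\in\C^{N\times n}$ has $n\le N$ columns, smallest singular value $\alpha>0$ and largest singular value $\beta$. Compressibility is measured by
\[
\epsilon_s(g)=\min_{\|h\|_0\le s}\|g-h\|_1 .
\]
Let $\cF$ be the unitary matrix with entries $\cF_{pu}=N^{-1/2}\be(-ut_p)$, for $p\in[N]$ and integers $|u|\le\tilde N$. The DFT-incoherence of $\Psi$ is
\[
\gamma=\max_{\ell\in[n]}\|\cF^*\Psi e_\ell\|_1 .
\]

\subsection{Deviation Model}

We observe
\[
b_k=\bff(\tilde t_k)+d_k,\qquad \tilde t_k=\frac{k-1}{m}-\frac12+\Delta_k,\qquad k\in[m].
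\]
The positions $\tilde t_k$ are known, and the noise $d\in\C^m$ is arbitrary. The deviations $\Delta_k$ are i.i.d.\ real random variables such that, for some $0\le\theta<1$,
\begin{equation}
\label{deviation}
|\E\,\be(jm\Delta_1)|\le\frac{\theta m}{2N}\qquad\text{for all integers } 0<|j|\le\frac{N-1}{m}.
\end{equation}
For example, uniform jitter on $[-\frac1{2m},\frac1{2m}]$ has $\theta=0$.

\subsection{Dirichlet Kernel}

For $h\in\C^N$, define the trigonometric interpolant and its off-the-grid samples by
\begin{equation}
\label{kernel}
(\cI h)(x)=\frac1{\sqrt N}\sum_{|u|\le\tilde N}(\cF^*h)_u\,\be(-ux),\qquad (\cS h)_k=(\cI h)(\tilde t_k).
\end{equation}
The $m\times N$ matrix $\cS$ is the Dirichlet kernel of \cite{LY}. It obeys the classical aliasing bound (cf.\ \cite[Theorem 1]{LY}), which is proved in Section \ref{interpproof}.

\begin{theorem}
\label{interp}
For every $x\in\mathbb{R}$ we have $|\bff(x)-(\cI f)(x)|\le2\sum_{|\ell|>\tilde N}|c_\ell|$.
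\end{theorem}

\section{Anti-aliasing via Nonuniform Sampling}
\label{result}

The decoder is the square-root LASSO \cite{BCW},
\begin{equation}
\label{lasso}
g^\sharp\in\operatorname*{arg\,min}_{h\in\C^n}\ \lambda\|h\|_1+\sqrt{\frac Nm}\,\|\cS\Psi h-b\|_2 .
\end{equation}
We begin with the orthonormal, undersampled case. Both restrictions are lifted in Theorem \ref{general}.

\begin{theorem}
\label{simple}
Suppose that $\Psi\in\C^{N\times N}$ is unitary, $2\le s\le N$, and
\[
\frac{C\gamma^2}{1-\theta}\,s\log^3N\le m\le N .
\]
With probability at least $1-\frac1{2N}$, the following holds for all signals $\bff$, all $d\in\C^m$ and all $0<\lambda\le\frac{\sqrt{1-\theta}}{2\sqrt{2s}}$. Every solution of \eqref{lasso} satisfies
\begin{equation}
\label{simplebound}
\|f-\Psi g^\sharp\|_2\le\frac{8\epsilon_s(g)}{\sqrt s}
+\left(\frac4{\lambda\sqrt s}+\frac{8\sqrt2}{\sqrt{1-\theta}}\right)
\Biggl(\sqrt{\frac Nm}\,\|d\|_2+2\sqrt N\sum_{|\ell|>\tilde N}|c_\ell|\Biggr).
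\end{equation}
\end{theorem}

This is the error bound of \cite[Theorem 2]{LY}, where the number of samples is of order $\gamma^2(1-\theta)^{-2}s\log^4N$. As in \cite[Corollary 1]{LY}, it extends from the grid to the continuum.

\begin{corollary}
\label{continuum}
On the event of Theorem \ref{simple}, the function $\bff^\sharp=\cI\Psi g^\sharp$ satisfies
\[
\sup_x|\bff(x)-\bff^\sharp(x)|\le B+2\sum_{|\ell|>\tilde N}|c_\ell|,
\]
where $B$ is the right side of \eqref{simplebound}.
\end{corollary}

\section{Discussion}
\label{discussion}

\subsection{Related Work}

The RIP theorem used in \cite{LY} is \cite[Theorem 13.12]{AH}. It descends from the work of Cand\`es and Tao \cite{CT} and of Rudelson and Vershynin \cite{RV}. The method of \cite{RV} combines symmetrization, Dudley's entropy integral, covering estimates and concentration for suprema. Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR} obtain fewer logarithms for i.i.d.\ bounded rows by generic chaining.

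The closest argument to ours, and the simplest earlier one we know, is that of Haviv and Regev \cite[Section 3]{HR}, which builds on Bourgain \cite{bourgain}. They select an approximant at every dyadic scale, all accurate outside a common small set of rows. Each row is assigned to the first scale at which its approximant is large. This produces a second family of nets, made of truncated squares and indexed by the entire history of approximants. They count these nets, take a union bound over nets and scales, and verify that the pieces add up to the squared measurements. In Lemma \ref{levels} below, no approximant is selected and no two scales are compared. The partition of the rows, the second family of nets and the reconstruction are all replaced by \eqref{cake}. The union bound over scales becomes one use of Jensen's inequality.

The theorems of \cite{HR,BDJR} also do not directly give the general result of \cite{LY}. They assume identically distributed rows, which jittered samples do not provide. Moreover, their sample size grows like $\gamma^2\log^2\gamma$ in the incoherence, whereas \cite[Theorem 4]{LY} has $\gamma^2\log\gamma$.

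Recently, Burstein, Iosevich and Krause \cite{BIK} showed that order $s\log(2s)\log(2en/s)$ random rows of a flat $n\times n$ unitary matrix suffice for the RIP. In that setting their count is better than ours. Their proof runs an entropic descent through a geometric sequence of levels and counts its correction records on the symmetric difference of two independent samples. None of these devices is needed for the theorem considered here.

\subsection{Sources of the Argument}

Approximation by random averages of coordinate vectors is Maurey's empirical method \cite{pisier}. We take from \cite{HR} the idea of matching the length of the average to the amplitude being resolved. The comparison at a single level (Step 1 of Lemma \ref{levels}) is the argument by which Schapire, Freund, Bartlett and Lee \cite{SFBL} prove margin bounds for voting classifiers. Lower bounds for random quadratic forms through level counts appear in Koltchinskii and Mendelson \cite{KM}. Lemma \ref{transfer} uses the transfer principle of Oliveira \cite{oliveira} and of Lecu\'e and Mendelson \cite{LM}. The treatment of the decoder is a form of the usual null space argument \cite{AH}, and Lemma \ref{moments} condenses the moment calculation of \cite{LY}. Our contribution is the observation that the margin argument, integrated over the margin, can replace the RIP theorem entirely. All of these steps are proved below.

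\section{Conclusions}
\label{conclusion}

Recovery from off-the-grid samples follows from scalar estimates for level counts and one integration. Each of the three logarithms in the sample size has a visible source. One comes from counting coordinate vectors, one from the failure probability in Hoeffding's inequality, and one from the integral over levels. We have not optimized the absolute constant. It would be interesting to know whether an equally short argument reaches the count of \cite{BIK}.

\section{Proofs}
\label{proofs}

Apart from the inequalities of Jensen and Markov, the only probabilistic result we quote is Hoeffding's inequality \cite{hoeffding}. It says that the average of $j$ independent random variables in $[-1,1]$ differs from its mean by more than $x>0$ with probability at most $2e^{-jx^2/2}$. Treating real and imaginary parts separately gives the bound
\begin{equation}
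\label{hoeff}
4e^{-jx^2/4}
\end{equation}
for complex random variables of modulus at most $1$.

\subsection{Proof of Theorem \ref{simple}}

We prove a statement for general $\Psi$ and without the restriction $m\le N$. Put
\begin{equation}
\label{params}
\sigma=\alpha\sqrt{1-\theta},\qquad K=\frac{\gamma^2}{\sigma^2},\qquad \kappa=\frac{\beta^2(1+\theta)}{\sigma^2}.
\end{equation}
Clearly $\kappa\ge1$. Also $K\ge1$, because $\gamma\ge\|\Psi e_1\|_2\ge\alpha$.

\begin{theorem}
\label{general}
In the setting of Section \ref{model}, suppose that $2\le s\le n$ and
\begin{equation}
\label{count}
m\ge CKs\,\log(Ks)\,\log(\kappa s)\,\log n .
\end{equation}
With probability at least $1-\frac1{2n}$, the following holds for all signals with $f=\Psi g$, all $d\in\C^m$ and all $0<\lambda\le\frac{\sigma}{2\sqrt{2s}}$. Every solution of \eqref{lasso} satisfies
\[
\|f-\Psi g^\sharp\|_2\le\frac{8\beta\epsilon_s(g)}{\sqrt s}
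+\left(\frac{4\beta}{\lambda\sqrt s}+\frac{8\sqrt2\,\beta}{\sigma}\right)
\Biggl(\sqrt{\frac Nm}\,\|d\|_2+2\sqrt N\sum_{|\ell|>\tilde N}|c_\ell|\Biggr).
\]
\end{theorem}

Theorem 4 of \cite{LY} asserts the same bound, with probability exceeding $1-\frac1n$, when
\[
m\ge C_1K\kappa s\left(\log(C_2K\kappa s+2)\log^2(C_2\kappa s)\log n+\log n\right).
\]
With $C_1=C$ and $C_2=2$ this condition implies \eqref{count}, with a factor $\kappa\log(2\kappa s)$ to spare.

Call the $4n$ vectors $\pm e_\ell,\pm ie_\ell\in\C^n$ \emph{atoms}. Let $V_j$ be the set of averages of $j$ atoms, with repetition allowed, so that $|V_j|\le(4n)^j$. For each $v$ in the convex hull of the atoms, fix a distribution on the atoms with mean $v$. A \emph{$j$-sample of $v$} is the average of $j$ independent draws from this distribution. It is a random element of $V_j$.

The following lemma takes the place of the RIP theorem.

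\begin{lemma}
\label{levels}
Let $n,q\ge2$ be integers and let $L\ge1$. Suppose that $\cA\in\C^{m\times n}$ has independent rows and entries of modulus at most $1$. With probability at least $1-\frac1{4n}$,
\[
\tfrac23\,\E\|\cA v\|_2^2\le\|\cA v\|_2^2+8me^{-L}+C_0L\log q\log n\qquad\text{for all }v\in V_q .
\]
\end{lemma}

\begin{proof}
Let $R(v,\tau)=\#\{k:|(\cA v)_k|>\tau\}$ and $\bar R(v,\tau)=\E R(v,\tau)$. For $0<\tau\le1$, set
\[
j(\tau)=\min\left\{q,\left\lceil\frac{1600L}{\tau^2}\right\rceil\right\},\qquad
X(\tau)=\max_{z\in V_{j(\tau)}}\bigl\{0.9\,\bar R(z,0.95\tau)-R(z,0.95\tau)\bigr\}.
\]

\emph{Step 1: one level.} Fix $v\in V_q$ and $\tau$. Let $z=v$ if $j(\tau)=q$, and otherwise let $z$ be a $j(\tau)$-sample of $v$. In both cases $z\in V_{j(\tau)}$. By \eqref{hoeff}, for every realization of $\cA$ and every $k$,
\[
\PP_z\bigl\{|(\cA z)_k-(\cA v)_k|>0.05\tau\bigr\}\le4e^{-L}.
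\]
Summing over the rows gives
\[
R(v,\tau)-4me^{-L}\le\E_zR(z,0.95\tau)\le R(v,0.9\tau)+4me^{-L}.
\]
Taking expectations over $\cA$ shows that the left inequality also holds for $\bar R$. Since an average over $z$ is at most a maximum, we obtain
\[
0.9\,\bar R(v,\tau)-R(v,0.9\tau)\le X(\tau)+8me^{-L}.
\]

\emph{Step 2: integration.} Integrate against the probability measure $\mathrm{d}\mu=2\tau\dd\tau$ on $(0,1]$. Because $\|\cA v\|_\infty\le1$, identity \eqref{cake} gives $\int\bar R(v,\tau)\dd\mu=\E\|\cA v\|_2^2$. It also gives $\int R(v,0.9\tau)\dd\mu\le0.9^{-2}\|\cA v\|_2^2$. Hence, for every realization of $\cA$ and every $v\in V_q$,
\begin{equation}
\label{integrated}
0.9\,\E\|\cA v\|_2^2-0.9^{-2}\|\cA v\|_2^2\le\int X\dd\mu+8me^{-L}.
\end{equation}
The right side does not depend on $v$, so only one random variable remains to be bounded.

\emph{Step 3: the probability estimate.} A Bernoulli variable $\xi$ with mean $p$ satisfies
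\[
\E e^{-\xi/5}=1-(1-e^{-1/5})p\le e^{-0.9p/5}.
\]
For fixed arguments, $R$ is a sum of independent Bernoulli variables, so $\E e^{(0.9\bar R-R)/5}\le1$. Bounding a maximum by a sum yields $\E e^{X(\tau)/5}\le(4n)^{j(\tau)}$. By Jensen's inequality,
\[
\E\exp\int\Bigl(\tfrac15X-j\log(4n)\Bigr)\dd\mu\le\int(4n)^{-j}\,\E e^{X/5}\dd\mu\le1 .
\]
Markov's inequality now shows that, with probability at least $1-\frac1{4n}$,
\[
\int X\dd\mu\le5\log(4n)\Bigl(1+\int j\dd\mu\Bigr)\le5\log(4n)\,(2+1601L\log q)\le C_0L\log q\log n .
\]
Here we used $j\le q$ for $\tau\le q^{-1/2}$ and $j\le1601L/\tau^2$ for larger $\tau$. Insert this bound in \eqref{integrated}, multiply by $0.9^2$, and note that $0.9^3>\frac23$.
\end{proof}

One more random average extends the estimate from $V_q$ to all of $\C^n$.

\begin{lemma}
\label{transfer}
Let $\cA$ be as in Lemma \ref{levels}, and suppose that
\begin{equation}
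\label{second}
\|v\|_2^2\le\frac Km\,\E\|\cA v\|_2^2\le\kappa\|v\|_2^2\qquad\text{for all }v\in\C^n .
\end{equation}
If $s\ge2$ and \eqref{count} holds, then with probability at least $1-\frac1{2n}$,
\begin{equation}
\label{lower}
\frac23\|v\|_2^2\le\frac Km\|\cA v\|_2^2+\frac{\|v\|_1^2}{8s}\qquad\text{for all }v\in\C^n .
\end{equation}
\end{lemma}

\begin{proof}
Since $e^x\le1+2x$ on $[0,1]$, independence and \eqref{second} give $\E\exp\|\cA e_\ell\|_2^2\le\exp(2\kappa m/K)$. By Markov's inequality and a union bound, with probability at least $1-\frac1{4n}$,
\[
M:=\max_{\ell\in[n]}\|\cA e_\ell\|_2^2\le\frac{2\kappa m}K+\log(4n^2).
\]
Fix a realization of $\cA$ that satisfies this bound and the conclusion of Lemma \ref{levels} with
\[
q=\lceil64\kappa s\rceil,\qquad L=\log(512Ks).
\]

By homogeneity we may assume $\|v\|_1^2=\frac12$. Then $\sum_\ell(|\operatorname{Re}v_\ell|+|\operatorname{Im}v_\ell|)\le1$, so $v$ lies in the convex hull of the atoms. Let $z$ be a $q$-sample of $v$. Convexity and additivity of variance give
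\[
\|v\|_2^2\le\E_z\|z\|_2^2,\qquad \E_z\|\cA z\|_2^2\le\|\cA v\|_2^2+\frac Mq .
\]
Apply Lemma \ref{levels} and the lower bound in \eqref{second} to each value of $z$, and average. This yields
\[
\frac23\|v\|_2^2-\frac Km\|\cA v\|_2^2
\le\frac{2\kappa}q+8Ke^{-L}+\frac Km\bigl(\log(4n^2)+C_0L\log q\log n\bigr).
\]
The first two terms on the right are at most $\frac1{32s}$ and $\frac1{64s}$. Since $L\le10\log(Ks)$ and $\log q\le8\log(\kappa s)$, the third is at most $\frac1{64s}$ when the constant in \eqref{count} is large enough. The total is at most $\frac1{16s}=\frac{\|v\|_1^2}{8s}$.
\end{proof}

Next we check that off-the-grid samples satisfy these hypotheses.

\begin{lemma}
\label{moments}
The matrix $\cA=\gamma^{-1}\sqrt N\,\cS\Psi$ has independent rows and entries of modulus at most $1$, and it satisfies \eqref{second}.
\end{lemma}

\begin{proof}
With $w=\cF^*\Psi v$, definition \eqref{kernel} reads $\gamma(\cA v)_k=\sum_uw_u\be(-u\tilde t_k)$. Thus row $k$ depends only on $\Delta_k$, and taking $v=e_\ell$ gives $|\cA_{k\ell}|\le1$. Moreover,
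\[
\frac{\gamma^2}m\,\E\|\cA v\|_2^2=\sum_{u,u'}w_u\overline{w_{u'}}\;\E\,\be\bigl((u'-u)(\Delta_1-\tfrac12)\bigr)\cdot\frac1m\sum_{k=1}^m\be\Bigl(\frac{(u'-u)(k-1)}m\Bigr).
\]
The last average is $1$ if $u'\equiv u\pmod m$ and $0$ otherwise. The diagonal terms sum to $\|w\|_2^2$. Each $u$ is congruent to at most $(N-1)/m$ other frequencies $u'$. By \eqref{deviation} and $|w_uw_{u'}|\le\frac12(|w_u|^2+|w_{u'}|^2)$, the remaining terms have total modulus at most $\frac\theta2\|w\|_2^2$. Since $\alpha\|v\|_2\le\|w\|_2\le\beta\|v\|_2$, dividing by $\sigma^2$ gives \eqref{second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
By Lemmas \ref{transfer} and \ref{moments}, inequality \eqref{lower} holds with probability at least $1-\frac1{2n}$. This event does not involve the signal, the noise or $\lambda$, and we work on it from now on. Put
\[
v=g^\sharp-g,\qquad r=\sqrt{\frac Nm}\,\|\cS\Psi g-b\|_2,\qquad r^\sharp=\sqrt{\frac Nm}\,\|\cS\Psi g^\sharp-b\|_2 .
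\]
The triangle inequality gives $\sqrt{K/m}\,\|\cA v\|_2\le(r+r^\sharp)/\sigma$. Multiply \eqref{lower} by $8$ and take square roots. As $\sqrt{16/3}>\frac94$, we get
\begin{equation}
\label{nsp}
\frac94\|v\|_2\le\frac{2\sqrt2}\sigma(r+r^\sharp)+\frac{\|v\|_1}{\sqrt s}.
\end{equation}
Let $T$ index $s$ entries of $g$ of largest modulus. By optimality of $g^\sharp$ and the triangle inequality on $T$ and on its complement,
\[
\frac{r-r^\sharp}\lambda\ge\|g^\sharp\|_1-\|g\|_1\ge\|v\|_1-2\|v_T\|_1-2\epsilon_s(g)\ge\|v\|_1-2\sqrt s\,\|v\|_2-2\epsilon_s(g).
\]
Using this to eliminate $\|v\|_1$ from \eqref{nsp}, we find
\[
\frac14\|v\|_2\le\frac{2\epsilon_s(g)}{\sqrt s}
+\left(\frac{2\sqrt2}\sigma+\frac1{\lambda\sqrt s}\right)r
+\left(\frac{2\sqrt2}\sigma-\frac1{\lambda\sqrt s}\right)r^\sharp .
\]
The assumption on $\lambda$ says exactly that the coefficient of $r^\sharp$ is nonpositive, so that term may be dropped. Finally, $\|f-\Psi g^\sharp\|_2\le\beta\|v\|_2$, and Theorem \ref{interp} at the points $\tilde t_k$ gives
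\[
r\le\sqrt{\frac Nm}\,\|d\|_2+2\sqrt N\sum_{|\ell|>\tilde N}|c_\ell| .\qedhere
\]
\end{proof}

To deduce Theorem \ref{simple}, take $n=N$, $\alpha=\beta=1$ and $C\ge2$. Then $K=\gamma^2/(1-\theta)$ and $\kappa\le2K$. Since $N\ge3$, the hypothesis of Theorem \ref{simple} gives $2Ks\le m\le N$. Each of the three logarithms in \eqref{count} is therefore at most $\log N$, and \eqref{count} holds.

\subsection{Interpolation Error of the Dirichlet Kernel}
\label{interpproof}

\begin{proof}[Proof of Theorem \ref{interp}]
First let $\bff(x)=\be(\ell x)$, and write $\ell=u+jN$ with $|u|\le\tilde N$. Then $f_p=(-1)^j\be(ut_p)$, so $f$ is $(-1)^j\sqrt N$ times the column of $\cF$ indexed by $-u$. Hence $(\cI f)(x)=(-1)^j\be(ux)$. The error vanishes if $|\ell|\le\tilde N$ and has modulus at most $2$ otherwise. The general case follows by summing the absolutely convergent Fourier series.
\end{proof}

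\begin{proof}[Proof of Corollary \ref{continuum}]
The Cauchy--Schwarz inequality in \eqref{kernel} gives $|(\cI h)(x)|\le\|h\|_2$. Therefore
\[
|\bff(x)-\bff^\sharp(x)|\le|\bff(x)-(\cI f)(x)|+\|f-\Psi g^\sharp\|_2,
\]
and Theorems \ref{interp} and \ref{simple} bound the two terms.
\end{proof}

\end{document}
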